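\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Span}{\operatorname{span}}

\begin{document}

\title{Blind Deconvolution Demixing with\\ Unknown Modulating Sequences at High Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
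Each of $N$ users multiplies a bandlimited signal with $K$ Fourier coefficients by a random sign sequence of length $Q$ and sends the product through an unknown $M$-tap channel. One antenna records $Q$ samples of the sum. Existing guarantees for this problem assume that the receiver knows the sequences. We prove two results in which it does not.

The first concerns digital messages, no two of them proportional, a prime $Q$, and independent channel taps with bounded densities. With high probability, a polynomial-time algorithm recovers the number of users, their sequences, messages and channels, up to order and scale, once $Q\gtrsim NM+K+N\log^2Q$. It requires exponentially small noise, that is, polynomially many correct bits per sample. It also handles time-varying channels with $D$ Doppler bins. The channel-dependent part of the bound then has leading term $NMD$, which is necessary even when all inputs are known.

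The second concerns analog messages, time-invariant channels and no noise. With high probability, almost every instance is uniquely determined among mixtures of at most $N$ users, sequences included, once $Q\ge(N+O(\log 2N))(K+M)$. For large $N$ and $K+M$ this matches the number of unknowns, with the optimal constant. This is a uniqueness theorem: our polynomial-time guarantee for analog messages needs on the order of $NKM+N^2$ samples, up to logarithms.
\end{abstract}

\section{Introduction}
We study the recovery of bandlimited inputs $s_n$ and $M$-tap channels $h_n$ from a single mixture
\begin{equation}\label{eq:intro}
y=\sum_{n=1}^N (r_n\odot s_n)\circledast h_n ,
\end{equation}
where the $r_n$ are random sign sequences of length $Q$, $\odot$ is the entrywise product and $\circledast$ is circular convolution. Hameed and Ahmed \cite{HA} proposed this model, extending the work of Ahmed on one channel \cite{Ahmed}. For known $r_n$ and inputs in $K$-dimensional subspaces, they report that gradient descent reaches relative error $\delta$ when $Q\gtrsim N^2(K+M)/\delta^2$, up to coherence, power-imbalance and logarithmic factors.

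The application behind \eqref{eq:intro} is an uplink without coordination. As described in \cite{HA}, terminals generate their own spreading sequences, and their channels may change too fast for training. The analysis nevertheless gives every sequence to the base station and holds every channel fixed. We ask whether these assumptions are needed. The question is specific to sign modulation. If a message is encoded by an unknown Gaussian matrix, only its norm affects the law of the output. An unknown sign sequence, in contrast, leaves $s_n\odot s_n$ intact. The difficulty is that convolution and mixing hide this square, and that $NQ$ unknown bits must now be found from $Q$ samples.

We show that, for sufficiently precise samples, these bits cost almost no additional samples. For digital messages and random channels, Theorem~\ref{thm:digital} gives polynomial-time recovery under exponentially small noise, including over time-varying channels. In a wide range of parameters it works down to the Kailath--Bello limit \cite{WPK,Pfander}, the threshold for identifying such channels from \emph{known} inputs. For almost all analog messages and time-invariant channels, Theorem~\ref{thm:analog} gives noiseless uniqueness at the asymptotically optimal rate $N(K+M)$. Neither result involves a coherence parameter. Unlike \cite{HA}, we treat only the bandlimited subspace and do not cover a constant noise level.

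Guarantees with known Gaussian encoders began with \cite{ARR}; see \cite{PE} for a recent account. They were extended to demixing in \cite{LS} and made linear in $N$ in \cite{JKS}. Unknown spreading codes have been estimated when they repeat from symbol to symbol \cite{TG}, and for many users with an antenna array \cite{SGB}. The algebraic methods of \cite{VTP,Veen} separate binary sources but need at least as many outputs as inputs. For one output, \cite{BM} gives identifiability conditions for memoryless finite-alphabet mixtures, and \cite{Wang} is a recent iterative detector. The closest polynomial-time results concern the hidden subset sum problem, a modular version of our case with $K=M=1$ and constant channels. Nguyen and Stern \cite{NS} attacked it with orthogonal lattices, and Coron and Gini gave first a heuristic \cite{CG1} and then a proven \cite{CG2} polynomial-time algorithm. We know of no earlier guarantee for \eqref{eq:intro} with unknown aperiodic sequences, messages and multipath channels.

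Several of our tools are borrowed. The first stage of the algorithm is the method of \cite{NS}, carried out over a cyclotomic ring; see \cite{GKZ} for lattice reduction in estimation at very low noise. We also use intersections of shifted subspaces \cite{VTP}, simultaneous diagonalization \cite{LRA}, linearization of the equations $r[t]^2=1$ \cite{Veen,CG1}, and a tangency argument from tensor identifiability \cite{CO}. The main new ingredients are the following. Lemmas~\ref{lem:box} and~\ref{lem:hook} prove that time-frequency shifts of random sign vectors are independent almost up to the ambient dimension; for a generic complex window of prime length, independence is known from \cite{LPW}. Lemma~\ref{lem:rigid} is a rigidity property of bandlimited digital signals. It separates users with non-proportional messages without the order $N^2$ samples that linearization needs.

\section{Problem Setup}
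Vectors in $\C^Q$ are indexed by $t\in\{0,\dots,Q-1\}$, read modulo $Q$. Let $\iota=\sqrt{-1}$ and $\omega=e^{2\pi\iota/Q}$. The delay and frequency-shift operators are
\[
(Tv)[t]=v[t-1],\qquad (Wv)[t]=\omega^t v[t].
\]
A message $x_n\in\C^K$ is identified with the polynomial $x_n(z)=\sum_{k=0}^{K-1}x_n[k]z^k$. User $n$ transmits
\[
u_n=r_n\odot s_n,\qquad s_n[t]=x_n(\omega^t),
\]
where all $r_n[t]$ are independent uniform signs. Any other common band of $K$ consecutive frequencies reduces to this one by demodulating the received signal.

The channel of user $n$ is an array $H_n\in\C^{M\times D}$ with $M$ delays and $D$ Doppler bins. The receiver observes
\begin{equation}\label{eq:model}
y=\sum_{n=1}^N\sum_{m=0}^{M-1}\sum_{d=0}^{D-1}H_n[m,d]\,T^mW^du_n+e=GH+e .
\end{equation}
Here $H$ stacks the arrays, and $G$ is the $Q\times NMD$ matrix whose columns form the family
\[
\cG(M,D)=\{T^mW^du_n:\ 1\le n\le N,\ 0\le m<M,\ 0\le d<D\}.
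\]
For $D=1$ and $e=0$ this is \eqref{eq:intro}, with one sample per sign. In that case we write the contribution of one user as
\[
\phi_r(h,x)=\sum_{m<M}\sum_{k<K}h[m]x[k]\,T^mW^kr .
\]
The order of the users, the global sign of each $r_n$, and a scalar exchanged between $x_n$ and $H_n$ are the inherent ambiguities.

\subsection{Precision Parameters}
Fix an integer $b\ge1$. A message is \emph{$b$-digital} if it is nonzero and its entries have integer real and imaginary parts of absolute value at most $2^b$. This includes QAM symbols. Let $P$ be the largest number of users whose messages are proportional to one another, so that $1\le P\le N$.

A random vector $H$ is \emph{$b$-diffuse} if
\begin{equation}\label{eq:diffuse}
\PP\big(|c^\top H|\le\epsilon\|c\|_\infty\big)\le2^{b+3}\epsilon\qquad\text{for all } c\ne0,\ 0<\epsilon<1 .
\end{equation}
Suppose that the entries are independent with densities at most $2^b$ on $\C$. Conditioning on all entries except one with the largest coefficient bounds the left side by $\pi2^b\epsilon^2$, so $H$ is $b$-diffuse. Examples are independent Rayleigh or Rician taps of any variances at least $2^{-b}$, and hence any fixed channels after an exponentially small Gaussian perturbation.

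The receiver is given $K,M,D,b$ and a vector $y$ with rational real and imaginary parts. Rounding is included in $e$. The receiver is not given $N$ or any $r_n$.

\section{Lattice Demixing Algorithm}
In this section $Q$ is an odd prime. Put $\K=\Q(\iota)$, $\F=\K(\omega)$ and $\cO=\Z[\iota,\omega]$. The numbers $\iota^i\omega^j$ with $i\in\{0,1\}$ and $0\le j\le Q-2$ are a $\Z$-basis of $\cO$. They identify $\cO^Q$ with $\Z^\Delta$, where $\Delta=2Q(Q-1)$. We write $a_{t,i,j}$ for the coordinates of $a\in\cO^Q$ and $|a|$ for their Euclidean norm. Set
\begin{equation}\label{eq:constants}
\Lambda=(2^{b+1}Q^2)^Q,\quad A=2^{Q^2+1}Q\Lambda,\quad
\gamma=\frac{2^{-Q-b-3}}{(3A)^{2Q^2}(\Lambda A)^{2Q}},\quad \eta=\frac{\gamma}{6QA}.
\end{equation}
Then $\log_2(1/\eta)=O(Q^3(Q+b))$.

For digital messages, $G$ has entries in $\cO$. Algorithm~\ref{alg:space} finds its entire column space from the one vector $y$, by searching for linear relations among the samples.

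\begin{algorithm}[H]
\caption{Recovery of the signal space}\label{alg:space}
\begin{algorithmic}[1]
\State Compute $\tilde y_{t,i,j}\in\K$ within $\eta$ of $\iota^i\omega^jy[t]$. Put $\psi(a)=\sum_{t,i,j}a_{t,i,j}\tilde y_{t,i,j}$.
\State Compute an LLL-reduced basis of the lattice $\{(a,\psi(a)/(3Q\eta)):a\in\Z^\Delta\}\subset\Q^{\Delta+2}$.
\State Keep the components $a\in\cO^Q$ of the basis vectors of length at most $A$.
\State \textbf{Output:} $V=\{v\in\F^Q: a^\top v=0\text{ for every kept }a\}$.
\end{algorithmic}
\end{algorithm}

The space $V$ no longer depends on the channel coefficients. To extract the users from it, define for $t\ne0$
\[
E_t=\{f(\omega^t): f\in\K[z],\ \deg f<K\}\subset\F .
\]
Suppose that $K<Q$ and $v[t]\in E_t$ for all $t\neq0$. Then there is a unique $Z(v)\in\K^{(Q-1)\times K}$ with $v[t]=\sum_kZ(v)[t,k]\,\omega^{kt}$ for $t\ne0$. In particular,
\begin{equation}\label{eq:rankone}
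Z(u_n)=r_n^\circ x_n^\top ,
\end{equation}
where $r_n^\circ$ is $r_n$ without its entry at $t=0$.

Algorithm~\ref{alg:demix} uses a routine \textsc{Split}, given in Lemma~\ref{lem:split}. Its input is a space spanned by rank-one matrices with independent left factors. It returns each distinct direction among the right factors, together with the span of the corresponding left factors.

\begin{algorithm}[H]
\caption{Recovery of sequences, messages and channels}\label{alg:demix}
\begin{algorithmic}[1]
\State Compute $V_1=\{v:T^mv\in V,\ 0\le m<M\}$ and $U=\{v:W^dv\in V_1,\ 0\le d<D\}$.
\State Compute the $\K$-linear space $U_0=\{v\in U: v[t]\in E_t\text{ for all }t\ne0\}$.
\State Apply \textsc{Split} to $Z(U_0)$, obtaining pairs $(\hat x,\cR)$.
\State For each pair, apply \textsc{Split} to the space of symmetric matrices with columns in $\cR$ and constant diagonal. Scale each returned direction to a vector $\hat r$ with first entry $1$.
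\State For each resulting $(\hat r_n,\hat x_n)$, find $\hat u_n\in U_0$ with $Z(\hat u_n)=\hat r_n\hat x_n^\top$.
\State Fit arrays $\hat H_n$ in \eqref{eq:model} by least squares, with $\hat u_n$ in place of $u_n$.
\State \textbf{Output:} the list of all $(\hat r_n,\hat x_n,\hat u_n,\hat H_n)$.
\end{algorithmic}
\end{algorithm}

\section{Main Results}

\begin{thm}[Digital messages]\label{thm:digital}
There is an absolute constant $c$ with the following property. Fix $\alpha\ge1$, let $Q$ be an odd prime, and put $\ell=\lceil(\alpha+2)\log_2Q\rceil$. Fix any $b$-digital messages $x_1,\dots,x_N$. Let $H$ be $b$-diffuse and independent of the signs. Suppose that
\begin{equation}\label{eq:rate1}
Q\ \ge\ \max\big\{(ND+1)M+4\ell ND,\ \ 3K,\ \ 2N\ell^2,\ \ 4P^2\big\}.
\end{equation}
Then, with probability at least $1-5Q^{-\alpha}$, the following holds for every observation \eqref{eq:model} with
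\[
\|e\|_2\le2^{-cQ^3(Q+b)} .
\]
Algorithms~\ref{alg:space} and~\ref{alg:demix} run in time polynomial in $Q$, $b$ and the bit length of $y$, and return exactly $N$ users. After reordering, there are scalars $\lambda_n\neq0$ and signs $\sigma_n$ such that
\[
\hat r_n=\sigma_nr_n^\circ,\qquad \hat x_n=\sigma_n\lambda_nx_n,\qquad \hat u_n=\lambda_nu_n ,
\]
and
\[
\Big(\sum_n\|\lambda_n\hat H_n-H_n\|_F^2\Big)^{1/2}=\|G^+e\|_2\le2^{cQ^2(b+\log_2Q)}\|e\|_2 ,
\]
where $G^+$ is the pseudoinverse of $G$.
\end{thm}

\begin{thm}[Analog messages]\label{thm:analog}
Let $K,M\ge2$, and let $Q$ be any integer with
\begin{equation}\label{eq:rate2}
Q\ \ge\ (N+18\log_2N+51)(K+M).
\end{equation}
With probability at least $1-3\cdot2^{-(K+M)}$ over the signs, the following holds for Lebesgue almost every $(h_n,x_n)_{n\le N}\in(\C^M\times\C^K)^N$. Suppose that
\[
\sum_{n=1}^N\phi_{r_n}(h_n,x_n)=\sum_{j=1}^{N'}\phi_{r'_j}(h'_j,x'_j)
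\]
for some $N'\le N$ and arbitrary $r_j'\in\{\pm1\}^Q$, $h_j'\in\C^M$, $x_j'\in\C^K$. Then $N'=N$ and, after reordering, there are signs $\sigma_n$ with $r_n'=\sigma_nr_n$ and $h_n'x_n'^{\top}=\sigma_nh_nx_n^\top$.
\end{thm}

In Theorem~\ref{thm:digital} the sequences and messages are exact, and the channel error equals that of a least-squares receiver that knows all inputs. The remaining sign $r_n[0]$ can be read from $\hat u_n[0]$ unless $s_n[0]=0$, in which case it does not affect $y$. Since the signs are recovered, they may themselves be uniformly distributed data.

For time-invariant channels and $P=1$, condition \eqref{eq:rate1} is $Q\gtrsim NM+K+N\log^2Q$. The message length is not multiplied by $N$. This is possible because a precise sample can carry many digital symbols.

For general $D$ and fixed $\alpha$, suppose that $ND\to\infty$, $M/\log^2Q\to\infty$ and $\max\{3K,4P^2\}\le NMD$. Then a prime
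\[
Q=(1+o(1))\,NMD
\]
satisfies \eqref{eq:rate1}. The ratio $MD/Q$ is the delay-Doppler area of one channel. Thus the total area may approach one, which is the classical limit for known probing signals \cite{WPK,Pfander}.

Theorem~\ref{thm:analog} does not supply an efficient algorithm. However, an analog message can be treated as a Doppler spread, and this gives one at a higher rate.

\begin{cor}\label{cor:analog}
Consider \eqref{eq:intro}, with the entries of all $h_n$ and $x_n$ independent of each other and of the signs, and with densities at most $2^b$. Let $Q$ be an odd prime with
\[
Q\ge\max\{(NK+1)M+4\ell NK,\ 2N\ell^2,\ 4N^2\}.
\]
Then $N$, the $r_n$ and the matrices $h_nx_n^\top$ are recovered in polynomial time, up to order and signs, with the probability, noise tolerance and error bound of Theorem~\ref{thm:digital}.
\end{cor}

The proofs are in the appendices.

\section{Fundamental Limits}
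The following observations show that the leading terms in both theorems are optimal, and that the precision has to grow with $N$.

\begin{prop}\label{prop:limits}
\emph{(i)} If $Q<NMD$, then $GH$ does not determine $H$, even when all $u_n$ are known.

\emph{(ii)} If $Q<N(K+M-1)$, then for almost every analog instance the mixture \eqref{eq:intro} does not determine the $h_nx_n^\top$, even when all $r_n$ are known.

\emph{(iii)} A receiver that is given $p$ bits of the real part and $p$ bits of the imaginary part of each sample finds the $r_n^\circ$, up to order and signs, with probability at most $(4N)^N2^{(2p-N)Q}$.
\end{prop}

\begin{proof}
In (i), $G$ has a nonzero kernel. In (ii), normalize $h_n[0]=1$. The mixture is a polynomial map from $\C^{N(K+M-1)}$ to $\C^Q$. It has locally constant rank off a null set, and there its fibers have positive dimension. In (iii), there are $2^{2pQ}$ possible inputs, and each output is correct for at most $N!\,4^N$ of the $2^{NQ}$ equally likely sign arrays.
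\end{proof}

By (iii), about $N/2$ bits per real sample are necessary when $Q\gg\log N$. Theorem~\ref{thm:digital} uses $O(Q^3(Q+b))$ bits, which is far beyond practical converters. We do not claim that this precision is optimal.

\section{Conclusion and Future Work}
At high precision, and for generic channels, a single receiver can separate modulated bandlimited inputs without knowing how they were modulated. In the regimes described above, the number of samples is asymptotically the one needed with known sequences. Two questions remain open. One is whether the rate of Theorem~\ref{thm:analog} can be reached in polynomial time. The other is how close an efficient receiver can come to the precision bound of Proposition~\ref{prop:limits}.

\appendices
\section{Preliminaries}
Theorem~\ref{thm:digital} rests on four key conditions, which are proved in Appendix~\ref{app:key}. We first collect standard tools. Until Appendix~\ref{app:analog}, $Q$ is an odd prime, $Q\ge3K$, and the messages are $b$-digital.

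The field $\F$ is the cyclotomic field of order $4Q$, of degree $2(Q-1)$ over $\Q$. We use two consequences.
\begin{itemize}
\item[(F1)] For $t\ne0$, the number $\omega^t$ has degree $Q-1$ over $\K$. In particular, $s_n[t]\ne0$ for $t\ne0$.
\item[(F2)] A nonzero sum of at most $q$ roots of unity of order dividing $4Q$ has modulus at least $q^{-2Q}$. Indeed, its field norm is a nonzero integer, and all its conjugates have modulus at most $q$.
\end{itemize}
Linear algebra over $\K$ or $\F$ reduces to linear algebra over $\Q$ in polynomial dimension, and so takes polynomial time.

\begin{prop}[\cite{LLL}]\label{prop:LLL}
Given a rational basis of a lattice of rank $\Delta$, a reduced basis $b_1,\dots,b_\Delta$ can be computed in polynomial time. If the lattice contains $\rho$ independent vectors of length at most $L$, then $\|b_j\|_2\le2^{(\Delta-1)/2}L$ for all $j\le\rho$. Polynomials over $\Q$ can be factored in polynomial time.
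\end{prop}

The next lemma is a deterministic form of simultaneous diagonalization \cite{LRA}.

\begin{lem}[\textsc{Split}]\label{lem:split}
Let $\cZ=\Span_\K\{p_nq_n^\top:n\le N\}$, where the $p_n$ are linearly independent vectors over $\K$ and the $q_n\in\K^k$ are nonzero. Group the indices by proportionality of the $q_n$. From any basis of $\cZ$, one can compute in polynomial time, for each group, the common direction of its $q_n$ and the span of its $p_n$.
\end{lem}

\begin{proof}
Among the vectors $v=(1,j,\dots,j^{k-1})^\top$ with $1\le j\le Nk$, at least one has $q_n^\top v\ne0$ for all $n$. This happens exactly when $X\mapsto Xv$ is injective on $\cZ$, which can be tested. The map is then a bijection onto $\Span\{p_n\}$.

Define $L_i:\cZ\to\cZ$ by requiring that $(L_iX)v$ be the $i$th column of $X$. The matrix $p_nq_n^\top$ is an eigenvector of $L_i$ with eigenvalue $q_n[i]/(q_n^\top v)$. Two indices have the same list of eigenvalues exactly when their $q_n$ are proportional. Hence the joint eigenspaces give the required output.

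The eigenvalues lie in $\K$. They are found by factoring over $\Q$ the product of each characteristic polynomial with its conjugate. Process $L_1,L_2,\dots$ in turn, keeping the at most $N$ partial lists of eigenvalues that have a nonzero joint eigenspace. Each test is one linear system of polynomial size.
\end{proof}

\section{Key Conditions}\label{app:key}

\subsection{Arithmetic gap}
\begin{lem}\label{lem:gap}
Fix signs for which $G$ has full column rank. With probability at least $1-2^{-Q}$ over $H$, Algorithm~\ref{alg:space} returns $\Span_\F\cG(M,D)$ whenever $\|e\|_\infty\le\eta$. Moreover, $\|G^+\|_{2\to2}\le Q\Lambda^{2Q+1}$.
\end{lem}

\begin{proof}
In this proof, ``root'' means a root of unity of order dividing $4Q$. Each entry of $G$ is a sum of at most $2^{b+1}Q$ roots, so each minor is a sum of at most $\Lambda$ roots. Choose a nonsingular square submatrix of maximal size. By (F2) and Cramer's rule, its inverse has entries of modulus at most $\Lambda^{2Q+1}$. This gives the bound on $G^+$.

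Let $\cL=\{a\in\cO^Q:a^\top G=0\}$, and let $\rho$ be its rank over $\Z$. By Cramer's rule, the left kernel of $G$ has an $\F$-basis whose nonzero entries are minors, up to sign. Multiply these vectors by the elements of the $\Z$-basis of $\cO$. Every root has coordinate norm at most $\sqrt Q$. We therefore obtain $\rho$ independent vectors of $\cL$ with $|a|\le Q\Lambda$.

Now let $a\notin\cL$ and $|a|\le A$. Each entry of $a^\top G$ is a sum of at most $\sqrt\Delta\,A\,2^{b+1}Q\le\Lambda A$ roots. By (F2), $\|a^\top G\|_\infty\ge(\Lambda A)^{-2Q}$. There are at most $(3A)^{2Q^2}$ such vectors $a$. By \eqref{eq:diffuse}, \eqref{eq:constants} and a union bound, with probability at least $1-2^{-Q}$,
\begin{equation}\label{eq:gap}
|a^\top GH|>\gamma\qquad\text{for all }a\notin\cL\text{ with }|a|\le A .
\end{equation}
This event does not involve $e$. Assume that it holds.

For every $a$ we have $|\psi(a)-a^\top GH|\le2\eta\sqrt\Delta\,|a|\le3Q\eta|a|$. Thus $a\in\cL$ gives a lattice vector of length at most $2|a|$. By Proposition~\ref{prop:LLL}, the first $\rho$ reduced vectors have length at most $2^{Q^2}\cdot2Q\Lambda=A$.

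Conversely, a lattice vector of length at most $A$ has $|a|\le A$ and $|a^\top GH|\le6Q\eta A=\gamma$. By \eqref{eq:gap}, $a\in\cL$. The kept vectors therefore span the left kernel of $G$ over $\Q$, and their annihilator is the column space of $G$.
\end{proof}

\subsection{Independence of time-frequency shifts}
The rows of $G$ share most of their signs. We use this overlap to turn one redundant row of a slightly wider matrix into a long run of redundant rows, which is unlikely.

\begin{lem}\label{lem:box}
Let $M',D',\ell$ be positive integers with
\[
Q>(ND'+1)(M'-1)+\ell(N+1)D' .
\]
Then $\cG(M',D')$ is linearly independent over $\C$ with probability at least $1-Q2^{-\ell}$.
\end{lem}

\begin{proof}
Put $w(t)=(\omega^{dt}u_n[t])_{n\le N,\,d<D'}$. For $j\le t<Q$, let
\[
g_j(t)=\big(w(t),w(t-1),\dots,w(t-j+1)\big)\in\C^{ND'j}.
\]
This is row $t$ of the matrix of $\cG(j,D')$. It depends only on the signs at times $1,\dots,t$. Call $t$ \emph{$j$-redundant} if $g_j(t)\in\Span\{g_j(t'):j\le t'<t\}$.

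Call $t\ge M'$ \emph{exposed} if there is an array $(c_{n,m,d})$ that annihilates $g_{M'}(t')$ for all $M'\le t'<t$ and has $\sum_dc_{n,0,d}\omega^{dt}\ne0$ for some $n$. Whether $t$ is exposed depends only on the signs before $t$, and the array can be chosen as a function of those signs. Its pairing with $g_{M'}(t)$ is an affine function of $(r_n[t])_n$, which is nonconstant by (F1). The pairing must vanish if $t$ is $M'$-redundant.

Given the past, an exposed time is therefore $M'$-redundant with probability at most $1/2$. Except with probability $Q2^{-\ell}$, there is no run of $\ell$ consecutive times that are all exposed and $M'$-redundant.

Suppose that $\cG(M',D')$ is dependent. We produce such a run. Applying a power of $T^{-1}$ to a nontrivial relation, we may assume that it has a nonzero coefficient at delay $0$. A nonzero polynomial of degree less than $D'$ has at most $D'-1$ roots. So all but at most $D'-1$ of the times $t\ge M'$ are exposed.

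Put $\bar M=M'+\ell-1$. At most $ND'\bar M$ rows $g_{\bar M}(t)$ can increase the rank. Hence at least $Q-(ND'+1)\bar M$ times are $\bar M$-redundant. By hypothesis this number exceeds $\ell(D'-1)$. Thus there is an $\bar M$-redundant $t$ for which $t,t-1,\dots,t-\ell+1$ are all exposed.

Write $g_{\bar M}(t)=\sum_{\bar M\le t'<t}\beta_{t'}g_{\bar M}(t')$. For $0\le i<\ell$, restricting to the blocks $i,\dots,i+M'-1$ gives
\[
g_{M'}(t-i)=\sum_{\bar M\le t'<t}\beta_{t'}\,g_{M'}(t'-i),\qquad\text{where } M'\le t'-i<t-i .
\]
So each $t-i$ is $M'$-redundant, and these times form the required run.
\end{proof}

\subsection{Rigidity of the messages}
The third condition reduces the scalars from $\F$ to $\K$. This is what makes the rank-one structure \eqref{eq:rankone} accessible. Put $J=\lceil\log_2K\rceil+1$. A \emph{chain} is a set $\{t,2t,4t,\dots,2^{J-1}t\}$ of residues with $t\ne0$.

\begin{lem}\label{lem:chain}
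Let $x\in\K[z]$ be nonzero of degree less than $K$, and let $\xi\in\F$. If $\xi\,x(\omega^t)\in E_t$ for every $t$ in some chain, then $\xi\in\K$.
\end{lem}

\begin{proof}
Let the chain start at $t$, and put $\zeta=\omega^t$. For $0\le j<J$ there is $f_j\in\K[z]$ of degree less than $K$ such that the rational function $R_j=f_j/x$ satisfies $R_j(\zeta^{2^j})=\xi$. For $j<J-1$, the polynomial
\[
f_j(z)\,x(z^2)-f_{j+1}(z^2)\,x(z)
\]
vanishes at $\zeta^{2^j}$ and has degree at most $3(K-1)<Q-1$. By (F1) it is zero. Thus $R_j(z)=R_{j+1}(z^2)$, and the degrees of these rational functions satisfy $\deg R_0=2^{J-1}\deg R_{J-1}$. Since $\deg R_0\le K-1<2^{J-1}$, the function $R_0$ is a constant of $\K$. That constant is $\xi$.
\end{proof}

\begin{lem}\label{lem:rigid}
With probability at least $1-NQ\exp(-(Q-1)/(4NJ))$,
\[
\big\{v\in\Span_\F\{u_n\}:\ v[t]\in E_t\text{ for all }t\ne0\big\}=\Span_\K\{u_n\}.
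\]
\end{lem}

\begin{proof}
The right side is always contained in the left. Since $2^{J-1}<2K<Q$, every cycle of multiplication by $2$ on the nonzero residues has length at least $J$. Cutting the cycles gives disjoint chains $B_1,\dots,B_q$ with $q\ge(Q-1)/(2J)$.

Let $\Omega_0=(\F/\K)^N$, a $\K$-space of dimension less than $NQ$. Define $\K$-linear maps
\[
\Psi_{i,n}:\Omega_0\to\bigoplus_{t\in B_i}\F/E_t,\qquad
\Psi_{i,n}(\xi)=\big(r_n[t]\,\xi_n\,s_n[t]\bmod E_t\big)_{t\in B_i}.
\]
They are well defined because $s_n[t]\in E_t$. By Lemma~\ref{lem:chain}, $\ker\Psi_{i,n}=\{\xi:\xi_n=0\}$ for every choice of signs. Put $\Psi_i=\sum_n\Psi_{i,n}$ and $\Omega_i=\Omega_{i-1}\cap\ker\Psi_i$.

Condition on the signs in $B_1,\dots,B_{i-1}$. Some coordinate projection of $\Omega_{i-1}$, say the $n$th, has dimension at least $\dim\Omega_{i-1}/N$. This dimension is the rank of $\Psi_{i,n}$ on $\Omega_{i-1}$.

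Reversing all signs of user $n$ on $B_i$ preserves the distribution and replaces $\Psi_i$ by $\Psi_i-2\Psi_{i,n}$. The ranks of these two maps on $\Omega_{i-1}$ add up to at least the rank of their difference. Hence the conditional expected rank of $\Psi_i$ on $\Omega_{i-1}$ is at least $\dim\Omega_{i-1}/(2N)$. It follows that
\[
\PP(\Omega_q\ne0)\le\E\dim\Omega_q\le NQ\Big(1-\frac1{2N}\Big)^q\le NQ\,e^{-(Q-1)/(4NJ)} .
\]
If $\sum_n\xi_nu_n$ belongs to the left side of the claimed identity, then the class of $\xi$ lies in $\Omega_q$. When $\Omega_q=0$, every $\xi_n$ is in $\K$.
\end{proof}

\subsection{Independence of sign products}
\begin{lem}\label{lem:products}
Fix a complex linear space of multilinear polynomials of degree at most $2$ in $N$ variables, of dimension $p\le(Q-1)/8$. With probability at least $1-e^{-(Q-1)/22}$, no nonzero member vanishes at all the points $(r_n[t])_n$, $1\le t<Q$.
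\end{lem}

\begin{proof}
A nonzero multilinear polynomial of degree at most $2$ is nonzero on at least a quarter of the cube. To see this, fix the variables outside a monomial of highest degree; a nonzero polynomial in at most two variables remains.

Let $d_t$ be the dimension of the subspace that vanishes at the first $t$ points. While it is positive, it drops at the next step with conditional probability at least $1/4$. Hence $\E[2^{d_t}\mathbf 1_{d_t>0}]\le2^p(7/8)^t$. The claim follows from $2^{1/8}\cdot7/8<e^{-1/22}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:digital}}
\emph{Step 1: the key conditions hold.} From \eqref{eq:rate1} we get $\ell\ge3\log_2Q\ge3+6\log_2\ell$, which forces $\ell\ge22$. Also $2^J<4K\le Q^{3/2}$, so $J\le\ell/2$. We require the following events.
\begin{itemize}
\item The families $\cG(M+1,D)$ and $\cG(1,D+1)$ are each independent. Lemma~\ref{lem:box} applies to both, since $(N+1)(D+1)\le4ND$. The total failure probability is at most $2Q^{-\alpha}$.
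\item The identity of Lemma~\ref{lem:rigid} holds. As $Q-1\ge\frac32N\ell^2$, the failure probability is at most $Q^2e^{-3\ell/4}\le Q^22^{-\ell}\le Q^{-\alpha}$.
\item The $r_n^\circ$ are independent. In addition, for each group $I$ of users with proportional messages, the all-ones vector and the vectors $r_n^\circ\odot r_{n'}^\circ$ with $n<n'$ in $I$ are independent. Apply Lemma~\ref{lem:products} to at most $N+1$ spaces, of dimension $N$ or at most $\binom P2+1$. By \eqref{eq:rate1} both numbers are at most $(Q-1)/8$. Since $Q-1\ge22\ell$, the failure probability is at most $Qe^{-\ell}\le Q^{-\alpha}$.
\item The conclusion of Lemma~\ref{lem:gap} holds. Given signs in the first event, this fails with probability at most $2^{-Q}\le Q^{-\alpha}$.
\end{itemize}
Assume all four. Choose $c$ large enough that the noise bound implies $\|e\|_\infty\le\eta$. Algorithm~\ref{alg:space} then returns $V=\Span_\F\cG(M,D)$.

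\emph{Step 2: removing delays and Doppler shifts.} Clearly $\Span_\F\cG(1,D)\subseteq V_1\subseteq V$. Expand a nonzero $v\in V_1$ in $\cG(M,D)$, and let $m^*$ be the largest delay that occurs. If $m^*\ge1$, then $T^{M-m^*}v\in V$ by the definition of $V_1$. But this vector also has an expansion in $\cG(M+1,D)$ with a nonzero coefficient at delay $M$, contrary to independence. Thus $V_1=\Span_\F\cG(1,D)$. The same argument with $W$ and $\cG(1,D+1)$ gives $U=\Span_\F\{u_n\}$.

\emph{Step 3: separating the users.} By Lemma~\ref{lem:rigid} and \eqref{eq:rankone},
\[
U_0=\Span_\K\{u_n\},\qquad Z(U_0)=\Span_\K\{r_n^\circ x_n^\top\}.
\]
The $r_n^\circ$ are independent, so $Z$ is injective on $U_0$ and Lemma~\ref{lem:split} applies. For each group $I$, it returns the message up to scale and the space $\cR=\Span_\K\{r_n^\circ:n\in I\}$.

A symmetric matrix with columns in $\cR$ has the form $\sum_{n,n'\in I}\beta_{nn'}r_n^\circ r_{n'}^{\circ\top}$ with $\beta$ symmetric. Its diagonal entry at $t$ is
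\[
\sum_n\beta_{nn}+2\sum_{n<n'}\beta_{nn'}r_n[t]r_{n'}[t].
\]
By the third event, this is constant in $t$ exactly when $\beta$ is diagonal. The space in line~4 of Algorithm~\ref{alg:demix} is therefore $\Span_\K\{r_n^\circ r_n^{\circ\top}:n\in I\}$. A second application of Lemma~\ref{lem:split} gives each $r_n^\circ$ up to sign. Line~5 then gives $\hat u_n=\lambda_nu_n$, with $\hat r_n$ and $\hat x_n$ as claimed.

\emph{Step 4: the channels.} The matrix used in line~6 is $G$ with the columns of user $n$ multiplied by $\lambda_n$. Hence $(\lambda_n\hat H_n)_n=G^+y=H+G^+e$, and Lemma~\ref{lem:gap} gives the error bound.

The computation consists of one lattice reduction and a fixed number of further stages. Each stage solves polynomially many linear systems or instances of \textsc{Split}. The running time is therefore polynomial. \qed

\begin{proof}[Proof of Corollary~\ref{cor:analog}]
Regard \eqref{eq:intro} as \eqref{eq:model} with $K$ Doppler bins, arrays $H_n=h_nx_n^\top$, and messages of length one, all equal to $1$. Then $u_n=r_n$ and $P=N$.

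It remains to check \eqref{eq:diffuse}. Let $c_{n,m,k}$ be a coefficient of largest modulus. In $c^\top H$, the variable $h_n[m]$ is multiplied by $\sum_{k'}c_{n,m,k'}x_n[k']$. This factor has modulus at most $\sqrt\epsilon\|c\|_\infty$ with probability at most $\pi2^b\epsilon$. Otherwise, conditioning on everything except $h_n[m]$ bounds the probability of $|c^\top H|\le\epsilon\|c\|_\infty$ by $\pi2^b\epsilon$. So $H$ is $b$-diffuse and Theorem~\ref{thm:digital} applies. The scalar $\hat x_n$ equals $\sigma_n\lambda_n$. Thus $\hat u_n/\hat x_n=\sigma_nr_n$, and $\hat x_n\hat H_n$ estimates $\sigma_nh_nx_n^\top$ with the stated error.
\end{proof}

\section{Proof of Theorem~\ref{thm:analog}}\label{app:analog}
Put $S=K+M\ge4$ and assume \eqref{eq:rate2}. At this rate the samples need not satisfy any linear relation, so we compare the tangent spaces of two competing representations instead. We need one lemma for a single user and one for the mixture.

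\begin{lem}\label{lem:single}
Let $r$ be uniform on $\{\pm1\}^Q$. Except with probability $8^{3S}(3/4)^{Q-S}$, no nonzero $X\in\C^{(M+1)\times(K+1)}$ of rank at most $2$ satisfies $\sum_{m,k}X[m,k]\,T^mW^kr=0$.
\end{lem}

\begin{proof}
Write $X_m(z)=\sum_kX[m,k]z^k$. Applying a power of $T^{-1}$ moves the rows of $X$ up, so it suffices to exclude solutions with $X_0\ne0$. Parametrize $X=hx^\top-h'x'^\top$ by $p=2(S+2)\le3S$ complex numbers. For $M\le t<Q$, entry $t$ of the relation is the quadratic equation
\[
f_t:=\sum_{m=0}^Mr[t-m]\,X_m(\omega^{t-m})=0 .
\]

We maintain a list of irreducible varieties whose union is the zero set of the equations processed so far, starting with $\C^p$. At time $t$, keep a listed variety $Y$ if $f_t$ vanishes on it. Otherwise \emph{cut} it, replacing it by the components of $Y\cap\{f_t=0\}$. These have dimension $\dim Y-1$. By B\'ezout's inequality \cite{Heintz}, their degrees sum to at most $2\deg Y$.

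Let $\beta(Y)$ be the number of processed times $t$ for which $X_0(\omega^t)$ vanishes identically on $Y$. This number cannot decrease on passing to a subvariety. Give $Y$ the weight
\[
\deg Y\cdot8^{\dim Y}\cdot(3/4)^{\beta(Y)} .
\]
A cut multiplies the weight by at most $1/4$. If $X_0(\omega^t)$ vanishes on $Y$, then step $t$ multiplies the weight by at most $3/4$, whether or not $Y$ is cut. If it does not vanish on $Y$, then at least one of the two values of the new sign $r[t]$ causes a cut, and the expected factor is at most $5/8$.

The expected final total weight is therefore at most $8^p(3/4)^{Q-M}$. A solution with $X_0\ne0$ lies in a final variety with $\beta(Y)\le K$, whose weight is at least $(3/4)^K$. Markov's inequality completes the proof.
\end{proof}

\begin{lem}\label{lem:hook}
Fix a user $n_0$. Consider the vectors $T^mW^kr_n$, with $m<M$ and $k<K$, such that either $\min(m,k)=0$, or $n=n_0$ and $\min(m,k)=1$. They are linearly independent with probability at least $1-2(2N)^{-S}$.
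\end{lem}

\begin{proof}
Coefficient arrays $c$ on this index set form a space of dimension at most $(N+1)S$. Write $c_m(z)=(\sum_kc_{n,m,k}z^k)_n\in\C[z]^N$ and $r[t]=(r_n[t])_n$. Entry $t$ of the corresponding linear combination is
\[
F_t(c)=\sum_{m<M}c_m(\omega^{t-m})^\top r[t-m].
\]
Let $\Omega_t=\{c:F_{t'}(c)=0\text{ for }M\le t'\le t\}$, and put $d_t=\dim\{c_0(\omega^t):c\in\Omega_{t-1}\}$. The number $d_t$ depends only on the signs before $t$.

If $\Omega_t=\Omega_{t-1}$, then $r[t]$ satisfies $d_t$ independent affine equations determined by the past. These equations determine $d_t$ of its coordinates from the others, as in \cite{Odlyzko}. Hence
\begin{equation}\label{eq:odl}
\PP(\Omega_t=\Omega_{t-1}\mid\text{signs before }t)\le2^{-d_t}.
\end{equation}

\emph{Claim.} Let $j\ge1$ and $\tau<Q$. If $\dim\Omega_\tau>2S(j-1)$, then $d_t\ge j$ for all but at most $jS$ of the times $M\le t\le\tau$.

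To prove this, let $\Pi_m=\{c_m:c\in\Omega_\tau,\ c_0=\dots=c_{m-1}=0\}$, so that $\dim\Omega_\tau=\sum_m\dim\Pi_m$. Members of $\Pi_0$ and $\Pi_1$ have degree less than $K$, and members of the other $\Pi_m$ have degree less than $2$. A space of polynomial vectors of degree less than $k$ and rank $\rho$ over $\C(z)$ has dimension at most $k\rho$, because projection onto $\rho$ suitable coordinates is injective on it. Therefore some $\Pi_m$ has rank at least $j$.

Take $j$ arrays that witness this rank, and decrease all their delays by $m$. The index set is closed under this operation, and each shifted array $c'$ satisfies $F_t(c')=F_{t+m}(c)$. So the shifted arrays belong to $\Omega_{t-1}$ for every $t\le\tau-M$. Their delay-zero parts have a nonzero $j\times j$ minor, which has fewer than $jK$ roots. At most $M+jK\le jS$ times are excluded, and the claim follows.

Now take $j=\lceil\log_2(18N^2)\rceil$. By \eqref{eq:rate2}, $Q\ge(N+9j+4)S$. Choose $\tau$ so that $[M,\tau]$ contains $(N+2+j)S$ times. If $\dim\Omega_\tau>2S(j-1)$, then at least $(N+2)S$ of them have $d_t\ge j$. Among the first $(N+2)S$ such times, at least $S$ fail to reduce the dimension. By \eqref{eq:odl}, this has probability at most
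\[
\binom{(N+2)S}{S}2^{-jS}\le\Big(\frac{e(N+2)}{18N^2}\Big)^S\le(2N)^{-S}.
\]

Suppose instead that $\dim\Omega_\tau\le2S(j-1)$ but $\Omega_{Q-1}\ne0$. At least $(8j+1)S$ times remain after $\tau$. The claim, applied at time $Q-1$ with $1$ in place of $j$, shows that at least $8jS$ of them have $d_t\ge1$. Each such time reduces the dimension with conditional probability at least $1/2$, yet fewer than $2jS$ do so. By the Azuma--Hoeffding inequality, this has probability at most $e^{-jS}\le(2N)^{-S}$. Outside these two events $\Omega_{Q-1}=0$, which implies independence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analog}]
Assume the conclusion of Lemma~\ref{lem:single} for every $r_n$, and that of Lemma~\ref{lem:hook} for every $n_0$. The failure probability is at most
\[
N\,8^{3S}(3/4)^{(N+50)S}+(2N)^{1-S}\le3\cdot2^{-S}.
\]
The rest of the argument is deterministic.

\emph{Step 1: regular parameters.} The statement depends only on the products $h_nx_n^\top$. We may therefore normalize $h_n[0]=1$ and work with $\theta=(h_n,x_n)_n\in\C^{N(S-1)}$. Put $y_n=\phi_{r_n}(h_n,x_n)$, and let $\delta_0,\delta_1,\dots$ be the standard basis vectors. The partial derivatives of $y_n$ are
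\begin{equation}\label{eq:frame}
\phi_{r_n}(\delta_m,x_n)\quad(1\le m<M),\qquad\phi_{r_n}(h_n,\delta_k)\quad(0\le k<K).
\end{equation}
Let $\cT_n$ be their span, which contains $y_n$, and let $\cT=\sum_n\cT_n$.

Call $\theta$ \emph{regular} if all $x_n[0]\ne0$ and, for every $n_0$, the vectors \eqref{eq:frame} of all users are independent together with the vectors $\phi_{r_{n_0}}(\delta_m,\delta_k)$ for $\min(m,k)=1$. By Lemma~\ref{lem:hook}, the point with all $h_n=\delta_0$ and $x_n=\delta_0$ is regular. So the nonregular points lie in a proper algebraic subset.

There are finitely many competing sign arrays, so fix one, $(r_j')_{j\le N'}$. Let $\Sigma$ be the set of pairs $(\theta,(h_j',x_j')_j)$ that give equal mixtures but violate the conclusion. Suppose that its projection to $\theta$ has positive measure. The set $\Sigma$ is constructible, and hence a finite union of complex manifolds. By Sard's theorem, the projection is a submersion at some point of one of them. Thus there are a ball $O$ of regular points and holomorphic functions $h_j'(\theta),x_j'(\theta)$ on $O$ whose graph lies in $\Sigma$. With $y_j'=\phi_{r_j'}(h_j',x_j')$, we have
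\begin{equation}\label{eq:two}
\sum_{n\le N}y_n(\theta)=\sum_{j\le N'}y_j'(\theta),\qquad\theta\in O .
\end{equation}
We derive a contradiction.

\emph{Step 2: the tangent spaces agree.} Let $\cT_j'$ be the range of the map
\[
(g,v)\mapsto\phi_{r_j'}(g,x_j')+\phi_{r_j'}(h_j',v)
\]
on $\C^M\times\C^K$. It contains $y_j'$ and all its first derivatives in $\theta$. If $y_j'\ne0$, the kernel contains the nonzero vector $(h_j',-x_j')$, so $\dim\cT_j'\le S-1$. If $y_j'=0$, then $\dim\cT_j'\le S-2$. Indeed, either $(h_j',0)$ and $(0,x_j')$ are independent kernel vectors, or a factor is zero and the kernel has dimension at least $\min(K,M)\ge2$.

Differentiating \eqref{eq:two} gives $\cT\subseteq\sum_j\cT_j'$. Since $\dim\cT=N(S-1)$, we conclude that
\[
N'=N,\qquad\cT=\bigoplus_j\cT_j',\qquad\dim\cT_j'=S-1,\qquad y_j'\ne0 .
\]

\emph{Step 3: the summands agree.} Fix $j$. Since $y_j'\in\cT$, there are unique holomorphic functions $g_n,v_n$ with $g_n[0]=0$ such that
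\[
y_j'=\sum_n\big[\phi_{r_n}(g_n,x_n)+\phi_{r_n}(h_n,v_n)\big].
\]
Differentiate with respect to $x_n[1]$, and separately with respect to $h_n[1]$. The derivative of the left side lies in $\cT$, and so do all terms containing derivatives of the $g$'s or $v$'s. What remains is
\[
\phi_{r_n}(g_n,\delta_1)\in\cT,\qquad\phi_{r_n}(\delta_1,v_n)\in\cT .
\]
By regularity, the first relation gives $g_n=0$. Write $v_n=a_{jn}x_n+\tilde v_n$ with $\tilde v_n[0]=0$. As $\phi_{r_n}(\delta_1,x_n)\in\cT$, the second relation and regularity give $\tilde v_n=0$. Hence $y_j'=\sum_na_{jn}y_n$, with holomorphic coefficients.

Let $\cY=\Span\{y_n\}$. Differentiate the last identity in the parameters of user $n$. This shows that $\cT_n\subseteq\cT_j'+\cY$ wherever $a_{jn}\ne0$. Modulo $\cY$, the spaces $\cT_n$ are independent and have dimension $S-2>0$. Modulo $\cY$, the space $\cT_j'$ has dimension at most $S-2$, because it contains the nonzero vector $y_j'\in\cY$. So exactly one $a_{jn}$ is nonzero.

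After shrinking $O$, this index $n$ does not depend on $\theta$. The $y_j'$ are independent, so different $j$ have different indices. Reordering and using \eqref{eq:two}, we get $y_n'=y_n$ on $O$.

\emph{Step 4: the sequences agree.} Fix $n$, and write $r=r_n$ and $r'=r_n'$. Let $\mathcal X$ and $\mathcal X'$ be the images of $\phi_r$ and $\phi_{r'}$. By Lemma~\ref{lem:single}, $\phi_r(h,x)\ne0$ whenever $h$ and $x$ are nonzero. Thus $\phi_r$ defines a morphism on the product of the two projective spaces, and $\mathcal X$ is Zariski closed. Its dimension is $S-1$.

The Zariski closure of $\mathcal X'$ is irreducible of dimension at most $S-1$. By Step~3 it contains $y_n(O)$, which is Zariski dense in $\mathcal X$. It therefore equals $\mathcal X$, and so $\mathcal X'\subseteq\mathcal X$. In particular, $T^mr'\in\mathcal X$ for $0\le m<M$, and $W^kr'\in\mathcal X$ for $0\le k<K$.

Write $r'=\phi_r(h,x)$. Suppose that the last nonzero entry of $h$ has index $m^*\ge1$. Then $T^{M-m^*}r'$ has two rank-one coefficient matrices with respect to the shifts of $r$. One has a nonzero row at delay $M$, and the other does not. Their difference contradicts Lemma~\ref{lem:single}. So $h$ is a multiple of $\delta_0$. The same argument with $W$ shows that $x$ is a multiple of $\delta_0$.

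Hence $r_n'=\sigma_nr_n$ for a sign $\sigma_n$. From $y_n'=y_n$ and Lemma~\ref{lem:single} we get $h_n'x_n'^\top=\sigma_nh_nx_n^\top$. The conclusion of the theorem thus holds on $O$, which contradicts the definition of $\Sigma$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{HA} H.~Hameed and A.~Ahmed, ``Blind deconvolution demixing using modulated inputs,'' arXiv:2602.13481, 2026.
\bibitem{Ahmed} A.~Ahmed, ``Blind deconvolution using modulated inputs,'' arXiv:1811.08453, 2018.
\bibitem{WPK} D.~Walnut, G.~E. Pfander, and T.~Kailath, ``Cornerstones of sampling of operator theory,'' arXiv:1502.03451, 2015.
\bibitem{Pfander} G.~E. Pfander, ``Measurement of time-varying multiple-input multiple-output channels,'' arXiv:0705.1914, 2007.
\bibitem{ARR} A.~Ahmed, B.~Recht, and J.~Romberg, ``Blind deconvolution using convex programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{PE} S.~Pinilla and K.~Egiazarian, ``Blind deconvolution via invex optimization,'' arXiv:2612.49735.
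\bibitem{LS} S.~Ling and T.~Strohmer, ``Blind deconvolution meets blind demixing: Algorithms and performance bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{JKS} P.~Jung, F.~Krahmer, and D.~St\"oger, ``Blind demixing and deconvolution at near-optimal rate,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{TG} M.~K. Tsatsanis and G.~B. Giannakis, ``Blind estimation of direct sequence spread spectrum signals in multipath,'' \emph{IEEE Trans. Signal Process.}, vol.~45, 1997.
\bibitem{SGB} N.~D. Sidiropoulos, G.~B. Giannakis, and R.~Bro, ``Blind PARAFAC receivers for DS-CDMA systems,'' \emph{IEEE Trans. Signal Process.}, vol.~48, 2000.
\bibitem{VTP} A.-J. van der Veen, S.~Talwar, and A.~Paulraj, ``A subspace approach to blind space-time signal processing for wireless communication systems,'' \emph{IEEE Trans. Signal Process.}, vol.~45, 1997.
\bibitem{Veen} A.-J. van der Veen, ``Analytical method for blind binary signal separation,'' \emph{IEEE Trans. Signal Process.}, vol.~45, 1997.
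\bibitem{BM} M.~Behr and A.~Munk, ``Identifiability for blind source separation of multiple finite alphabet linear mixtures,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{Wang} H.~Wang, P.~Sun, K.~Gong, K.~Zou, and H.~Jiang, ``Sequential detection-based iterative blind separation for single-channel co-frequency signals,'' arXiv:2609.11280, 2026.
\bibitem{NS} P.~Q. Nguyen and J.~Stern, ``The hardness of the hidden subset sum problem and its cryptographic implications,'' in \emph{Proc. CRYPTO}, 1999.
\bibitem{CG1} J.-S. Coron and A.~Gini, ``A polynomial-time algorithm for solving the hidden subset sum problem,'' in \emph{Proc. CRYPTO}, 2020.
\bibitem{CG2} J.-S. Coron and A.~Gini, ``Provably solving the hidden subset sum problem via statistical learning,'' \emph{Mathematical Cryptology}, vol.~1, no.~2, pp.~70--84, 2022.
\bibitem{GKZ} D.~Gamarnik, E.~C. K{\i}z{\i}lda\u{g}, and I.~Zadik, ``Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.
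\bibitem{LRA} S.~E. Leurgans, R.~T. Ross, and R.~B. Abel, ``A decomposition for three-way arrays,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~14, 1993.
\bibitem{CO} L.~Chiantini and G.~Ottaviani, ``On generic identifiability of 3-tensors of small rank,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~33, 2012.
\bibitem{LPW} J.~Lawrence, G.~E. Pfander, and D.~Walnut, ``Linear independence of Gabor systems in finite dimensional vector spaces,'' \emph{J. Fourier Anal. Appl.}, vol.~11, 2005.
\bibitem{LLL} A.~K. Lenstra, H.~W. Lenstra, and L.~Lov\'asz, ``Factoring polynomials with rational coefficients,'' \emph{Math. Ann.}, vol.~261, 1982.
\bibitem{Heintz} J.~Heintz, ``Definability and fast quantifier elimination in algebraically closed fields,'' \emph{Theoret. Comput. Sci.}, vol.~24, 1983.
\bibitem{Odlyzko} A.~M. Odlyzko, ``On subspaces spanned by random selections of $\pm1$ vectors,'' \emph{J. Combin. Theory Ser. A}, vol.~47, 1988.
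\end{thebibliography}

\end{document}
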